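# A Short Proof that Equal-Variance Gaussian Bayesian Networks Can Be Learned in Polynomial Time and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Ghoshal and Honorio (2017) asserts that a Gaussian Bayesian network with equal noise variances can be learned in polynomial time from $\mathcal O(k^4\alpha^{-2}\log p)$ samples. Here $p$ is the number of variables, $k$ bounds the Markov blankets, and $\alpha$ is the accuracy of the estimated weights. We give a short proof of this guarantee for a simpler algorithm, which uses only stepwise least squares. One inner-product inequality yields both the causal order and the parent sets, and no faithfulness condition is needed. The theorem as printed is false for small edge weights, whatever the algorithm. We prove it with an additional $\mathcal O(w^{-4}\log p)$ samples, where $w$ is the smallest magnitude of an edge weight. This term is necessary, and the printed bound absorbs it whenever $\alpha\ge 1/9$.

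## 1 Introduction

**Motivation.** Recovering the directed acyclic graph (DAG) of a Bayesian network from observational data is computationally hard in general [3], and for Gaussian networks the distribution need not determine the graph. Equal noise variances remove the second obstacle [12]. Theorem 1 of Ghoshal and Honorio [7] addresses the first, with a number of samples logarithmic in the number of variables. Its proof combines the theory of the CLIME precision matrix estimator, a perturbation bound for least squares, a ratio test for terminal vertices, Schur complement updates, and a final round of regressions. We show that least squares alone is enough.

**Contribution.** We prove exact recovery of the DAG, and recovery of its weights to within $\alpha$, in polynomial time and with probability $1-\delta$. The proof consists of a potential function, one union bound, and a deterministic comparison of two residuals. Its only outside ingredient is the standard bound on the singular values of a Gaussian matrix. Of the faithfulness assumption in [7] we keep only the lower bound on the edge weights.

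Our statement departs from the printed one in two ways.

1. *The sample size has an extra term $w^{-4}\log(3p/\delta)$.* Without it the statement is false (Proposition 1), so it cannot be proved verbatim. Whenever the printed sample size is at least of this order, we obtain the printed guarantee with no extra term. This includes all $\alpha\ge1/9$, whereas the argument in [7] implicitly requires $\alpha>1/3$ (Appendix B.2).
2. *The algorithm is different.* We make no claim for Algorithm 1 of [7], which as printed has a separate defect (Appendix B.2).

## 2 Related Work

We first survey guarantees for the equal-variance model, and then the sources of our techniques.

Bottom-up methods repeatedly remove a terminal vertex. Ghoshal and Honorio [8] simplified the test of [7] to a comparison of diagonal entries of the precision matrix. They observed that errors can accumulate under Schur complement updates, and therefore solve new CLIME programs after each removal.

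Top-down methods repeatedly select a vertex of least conditional variance. This idea, which we use, is due to Chen, Drton and Wang [2]. Their proof is short, but it concerns only the ordering, and in high dimensions their algorithm searches over all candidate parent sets. The sample-optimal method of Gao, Tai and Aragam [6] also uses such a search, so neither runs in polynomial time when the indegree grows. Daskalakis, Kandiros and Yao [4] obtain polynomial time with the Lasso. They also prove that order $w^{-4}\log p$ samples are necessary. Proposition 1 is a version of their lower bound, checked against the hypotheses of [7].

The closest polynomial-time guarantee we know is that of Shin, Kang, Lee and Park [13], who need order $d\log p$ samples for indegree $d$. For weights of constant size, their bound depends on the model parameters more favorably than ours. Their proof combines Lasso error bounds, hold-out tail bounds, a treatment of the dependence caused by adaptive selection, and a separate induction that recovers parents from total effects. We need none of these steps. In the polynomial-time bounds of [4, 13], the term $w^{-4}$ is multiplied by model parameters, while here its coefficient is an absolute constant.

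Stepwise regression goes back to Efroymson [5]. We borrow two ideas from the analyses of Zhang [17] and of Jalali, Johnson and Ravikumar [9]: make a deletion cost less than an insertion gains, and compare the stopping point with a fit that contains the true support. Paying $\log p$ only for each variable on which two supports differ is standard in subset selection [16]. Chang, Cai and Zhou [1] use stepwise selection in equal-variance networks. They show that it is consistent given a correct ordering and a cap on the indegree along the search, and they propose an iterative top-down procedure to initialize a sampler. That premature candidates need only a one-sided bound is emphasized in [13]. Our addition is Lemma 3, in which the inequality that identifies the parents also rules out a wrong ordering.

## 3 Preliminaries

Let $\mathsf G=([p],\mathsf E)$ be a DAG with $p\ge2$, where $(i,j)\in\mathsf E$ means $i\leftarrow j$. We use standard graphical terminology [10, 11]. Write $\pi(i)$ for the parents of $i$, and $\mathrm{nd}(i)$ for the vertices other than $i$ that are not descendants of $i$. A set $A$ is *ancestral* if it contains the parents of all its members. If $A$ is ancestral and $i\notin A$, then $A\subseteq\mathrm{nd}(i)$. The Euclidean norm is $\|\cdot\|$, induced matrix norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\triangle$ is symmetric difference.

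An equal-variance Gaussian Bayesian network (GBN) on $\mathsf G$ is given by
$$X=\mathbf BX+N,\qquad N\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),$$
where $\mathbf B$ has support $\mathsf E$. Its covariance matrix is $\boldsymbol\Sigma$, and its precision matrix is $\boldsymbol\Omega=\sigma^{-2}(\mathbf I-\mathbf B)^\top(\mathbf I-\mathbf B)$. For a failure probability $\delta\in(0,1)$, put
$$M=\sigma^2\lambda_{\max}(\boldsymbol\Omega)=\|\mathbf I-\mathbf B\|_2^2,\qquad V=\max_i\Sigma_{i,i}/\sigma^2,\qquad L=\log(3p/\delta).$$
All three are at least $1$, and $M\le\sigma^2\|\boldsymbol\Omega\|_1$.

The data matrix $\mathbf X\in\mathbb R^{n\times p}$ has independent rows distributed as $X$. Its columns are $\mathbf x_i$, and the corresponding unobserved noise columns are $\mathbf z_i$. We write $\boldsymbol\Pi_S$ for the orthogonal projection onto the span of $\{\mathbf x_j:j\in S\}$.

### 3.1 Assumptions

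**Assumption 1.** For some $w>0$, every edge satisfies $|B_{i,j}|\ge w$.

This is our only assumption. For comparison, we recall the setting of [7].

Let $\widetilde w_{i,j}=B_{i,j}+B_{j,i}-\sum_lB_{l,i}B_{l,j}$. The Markov blanket of $i$ is $\mathrm{mb}(i)=\{j\ne i:\widetilde w_{i,j}\ne0\}$, and it has size at most $k$. *Restricted strong adjacency faithfulness* (RSAF) has two parts:

- (i) Every edge weight exceeds $3\alpha$ in magnitude.
- (ii) In every subnetwork induced by an ancestral set, $|\widetilde w_{i,j}|>3\alpha/\kappa$ for all $j\in\mathrm{mb}(i)$. Here $\kappa=1$ if $i$ has no children in the subnetwork, and $\kappa=1-2/(1+9c_i\alpha^2)$ if it has $c_i\ge1$ children.

Theorem 1 of [7] asserts that under RSAF the graph is recovered exactly, and the weights to within $\alpha$, with probability at least $1-\delta$ once
$$n\ge c\left(\frac{\sigma^4\|\boldsymbol\Omega\|_1^4C_{\max}}{\alpha^2}+\frac{k^{3/2}(\widetilde w_{\max}+1/k)}{C_{\min}\,\alpha}\right)\log\frac{24p^2(p-1)}{\delta}.\tag{1}$$
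In this bound $c$ is an absolute constant, $C_{\max}=\max_i\Sigma_{i,i}^2$, $C_{\min}=\min_i\lambda_{\min}(\boldsymbol\Sigma_{\mathrm{mb}(i),\mathrm{mb}(i)})$, and $\widetilde w_{\max}$ is the largest $|\widetilde w_{i,j}|$ occurring in (ii). The algorithm there is tuned using $\|\boldsymbol\Omega\|_1$ and $C_{\max}$.

## 4 Results

We begin with the three facts about the model that we use. For every $\mathbf v\in\mathbb R^p$ and all vertices $i,j$,
$$\mathbf v^\top\boldsymbol\Sigma\mathbf v\ge\sigma^2\|\mathbf v\|^2/M,\tag{2}$$
$$\mathbf v^\top\boldsymbol\Sigma\mathbf v\ge\sigma^2v_j^2\quad\text{if $\mathbf v$ is supported on }\{j\}\cup\mathrm{nd}(j),\tag{3}$$
$$|\pi(i)|\le M/w^2.\tag{4}$$
Inequality (2) is the definition of $M$. In (3), which is the observation behind Lemma 1 of [2], the noise $N_j$ enters $\mathbf v^\top X$ with coefficient exactly $v_j$. For (4), row $i$ of $\mathbf I-\mathbf B$ has squared norm at least $|\pi(i)|w^2$ and at most $M$.

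The remaining proofs for this section are in Appendix A.

### 4.1 Stepwise regression

Fix a vertex $i$. For $S\subseteq[p]\setminus\{i\}$, let $\boldsymbol\beta^S\in\mathbb R^p$ be the least squares coefficients of $\mathbf x_i$ on the columns in $S$, padded with zeros. The residual and the *score* are
$$\mathbf r^S=\mathbf x_i-\mathbf X\boldsymbol\beta^S,\qquad s_i(S)=\frac{\|\mathbf r^S\|^2}{n-|S|}.$$
Let $K=\max_j\|\mathbf x_j\|^2$, and let $\theta>0$ be a tuning parameter.

> **Stepwise$(i,A)$.** Start from $S=\varnothing$. Make the following moves in any order, refitting after each, until neither is available. Then return $S$.
>
> - *Insert* a vertex $j\in A$ with $|\langle\mathbf x_j,\mathbf r^S\rangle|>2\theta K$.
> - *Delete* a vertex $j\in S$ with $|\beta^S_j|<\theta$.

An inserted column is not orthogonal to $\mathbf r^S$, so it lies outside the current span. The selected columns therefore stay linearly independent.

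**Lemma 1.** *Stepwise$(i,A)$ makes at most $\theta^{-2}$ moves, and $|S|\le\theta^{-2}/2$ throughout.*

### 4.2 Concentration

All the randomness is handled by the next lemma. Its bounds hold simultaneously for all the sets involved, so they apply to sets chosen from the data.

**Lemma 2.** *Suppose that $\sigma=1$, $n\ge36L$, and $|\pi(i)|\le n/2$ for all $i$. With probability at least $1-\delta$, the following all hold.*

*(a) For every $\mathbf v$ with at most $n/(36L)$ nonzero entries,*
$$\tfrac n4\,\mathbf v^\top\boldsymbol\Sigma\mathbf v\le\|\mathbf X\mathbf v\|^2\le\tfrac{9n}4\,\mathbf v^\top\boldsymbol\Sigma\mathbf v.$$

*(b) For every $i$, and every $U\subseteq\mathrm{nd}(i)$ that contains or is contained in $\pi(i)$,*
$$\|(\boldsymbol\Pi_U-\boldsymbol\Pi_{\pi(i)})\mathbf z_i\|^2\le16L\,|U\triangle\pi(i)|.$$

*(c) For every $i$, $\;|s_i(\pi(i))-1|\le15\sqrt{L/n}$.*

### 4.3 Our algorithm

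The algorithm grows a set $A$ one vertex at a time. The regression that selects a vertex also supplies its parents and weights.

> **Algorithm 1.** *Input:* $\mathbf X$ and $\theta$. Set $A=\varnothing$, and repeat $p$ times:
>
> 1. For each $i\notin A$, compute $S_i=\text{Stepwise}(i,A)$.
> 2. Choose $i\notin A$ minimizing $s_i(S_i)$.
> 3. Declare $S_i$ to be the parents of $i$, store the fitted coefficients as row $i$ of $\widehat{\mathbf B}$, and add $i$ to $A$.
>
> *Output:* the resulting edge set $\widehat{\mathsf E}$ and the matrix $\widehat{\mathbf B}$.

We take $\theta$ anywhere in the range
$$32\sqrt{\frac{ML}{n}}\;\le\;\theta\;\le\;\frac{w}{72MV}.\tag{5}$$
The main lemma says that stepwise regression either finds the parents exactly or reveals, through its score, that a parent is unavailable.

**Lemma 3.** *Suppose that $\sigma=1$, $n\ge36L$, and that Assumption 1, condition (5), and (a)–(c) of Lemma 2 hold. Let $A$ be ancestral, $i\notin A$, $P=\pi(i)$, and $S=\text{Stepwise}(i,A)$. Then $|\beta^P_j-B_{i,j}|\le8\sqrt{ML/n}$ for all $j$, and:*

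*(i) if $P\subseteq A$, then $S=P$;*

*(ii) if $P\not\subseteq A$, then $s_i(S)\ge s_i(P)+w^2/64$.*

**Theorem 1.** *Let the data come from an equal-variance GBN satisfying Assumption 1. Let $c_0=2304^2$, and suppose that*
$$n\ge c_0\left(\frac{M^3V^2}{w^2}+\frac1{w^4}\right)L.$$
*Then the range (5) is nonempty. For any $\theta$ in it, Algorithm 1 runs in time polynomial in $n$ and $p$, and with probability at least $1-\delta$,*
$$\widehat{\mathsf E}=\mathsf E\qquad\text{and}\qquad\max_{i,j}|\widehat B_{i,j}-B_{i,j}|\le8\sqrt{ML/n}.$$

In the parameters of [7], this gives the corrected form of their theorem.

**Corollary 1.** *Let $\alpha>0$, and suppose that Assumption 1 holds with $w\ge3\alpha$, as it does under RSAF. Set $\theta=\alpha/(72\|\boldsymbol\Omega\|_1\sqrt{C_{\max}})$. If*
$$n\ge c_0\left(\frac{\sigma^4\|\boldsymbol\Omega\|_1^4C_{\max}}{\alpha^2}+\frac1{w^4}\right)\log\frac{3p}\delta,\tag{6}$$
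*then Algorithm 1 runs in polynomial time, and with probability at least $1-\delta$ it returns $\widehat{\mathsf E}=\mathsf E$ with every weight accurate to within $\alpha$.*

*In particular, the printed condition (1), with $c=2c_0$, suffices whenever $\alpha\le\sigma^2\|\boldsymbol\Omega\|_1^2\sqrt{C_{\max}}\;w^2$. This inequality holds if $\alpha\le w^2$, and hence for all $\alpha\ge1/9$.*

**Remark 1.** The rate $\mathcal O(k^4\log p)$ in [7] comes from taking $\|\boldsymbol\Omega\|_1=\mathcal O(k)$ and holding the other parameters fixed. Under the same convention, Theorem 1 gives $\mathcal O(k^3\log p)$.

**Concluding remarks.** Dividing by $n-|S|$ in the score makes $s_i(\pi(i))$ an unbiased estimate of $\sigma^2$, whatever the indegree. This is why the term $w^{-4}$ carries no model parameters. We do not claim that the factor $M^3V^2$ is optimal, and we have not optimized the numerical constants.

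## Appendix A: Detailed Proofs

**Proof of Lemma 1.** Inserting $j$ lowers $\|\mathbf r^S\|^2$ by at least $\langle\mathbf x_j,\mathbf r^S\rangle^2/\|\mathbf x_j\|^2>4\theta^2K$. Deleting $j$ raises it by at most $(\beta_j^S)^2\|\mathbf x_j\|^2<\theta^2K$, because $\mathbf r^S\perp\mathbf x_j$. So the nonnegative potential
$$\|\mathbf r^S\|^2+2\theta^2K|S|$$
falls by at least $\theta^2K$ with each move. It starts at $\|\mathbf x_i\|^2\le K$, which gives both claims. ∎

**Proof of Lemma 2.** We use the following fact [15, Corollary 5.35]. Let an $a\times b$ matrix, with $a\ge b$, have independent standard Gaussian entries, and let $t\ge0$. Then all its singular values lie within $\sqrt b+t$ of $\sqrt a$, except with probability at most $2e^{-t^2/2}$. For $b=1$ this bounds the norm of a Gaussian vector. Each application below has an integer parameter $m\ge1$ and uses $t=2\sqrt{mL}$.

(a) Let $|U|=m\le n/(36L)$. The $n\times m$ matrix $\mathbf X_{*,U}\boldsymbol\Sigma_{U,U}^{-1/2}$ is standard Gaussian. Its singular values are thus within $3\sqrt{mL}\le\sqrt n/2$ of $\sqrt n$. This is (a) for vectors supported on $U$.

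(b) Let $m=|U\triangle\pi(i)|$; the case $m=0$ is trivial. Condition on the columns indexed by $\mathrm{nd}(i)$, which are independent of $\mathbf z_i$. Up to sign, $\boldsymbol\Pi_U-\boldsymbol\Pi_{\pi(i)}$ is then a fixed orthogonal projection of rank at most $m$. So the norm in (b) is at most $\sqrt m+1+t\le4\sqrt{mL}$.

(c) Under the same conditioning, $\mathbf r^{\pi(i)}=(\mathbf I-\boldsymbol\Pi_{\pi(i)})\mathbf z_i$ is standard Gaussian in a subspace whose dimension is almost surely $n-|\pi(i)|\ge n/2$. Taking $m=1$ gives
$$\bigl|\sqrt{s_i(\pi(i))}-1\bigr|\le3\sqrt{2L/n}\le5\sqrt{L/n}\le1.$$
Multiplying by $\sqrt{s_i(\pi(i))}+1\le3$ gives (c).

For each $m$ there are at most $p^m+p^{m+1}+p\le3p^{2m}$ applications. Each fails with probability at most $2e^{-2mL}=2(\delta/3p)^{2m}$. The total failure probability is at most $6\sum_{m\ge1}(\delta/3)^{2m}\le\delta$. ∎

**Proof of Lemma 3.** By Lemma 1, (4) and (5), both $|S|$ and $|P|$ are at most $\theta^{-2}/2$, and $\theta^{-2}\le n/(36L)$. So (a) applies to every $\mathbf v$ supported on $S\cup P$, and also to the coordinate vectors. With (2), this gives
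$$\|\mathbf X\mathbf v\|^2\ge\frac n{4M}\|\mathbf v\|^2\ \text{ for $\mathbf v$ supported on }S\cup P,\qquad K\le\frac{9nV}4.\tag{7}$$

*The weights.* Let $j\in P$. We have $\boldsymbol\Pi_P\mathbf z_i=\sum_{l\in P}(\beta_l^P-B_{i,l})\mathbf x_l$. Subtracting $\boldsymbol\Pi_{P\setminus\{j\}}\mathbf z_i$ leaves the coefficient of $\mathbf x_j$ unchanged. Hence (7) and (b) give
$$\frac n{4M}(\beta_j^P-B_{i,j})^2\le\|(\boldsymbol\Pi_P-\boldsymbol\Pi_{P\setminus\{j\}})\mathbf z_i\|^2\le16L.$$
This is the claimed bound, and for $j\notin P$ both coefficients are zero. By (5) the error is at most $\theta/4$, so $|\beta^P_j|\ge w/2\ge\theta$ for $j\in P$.

*The key inequality.* Put
$$\boldsymbol\gamma=\boldsymbol\beta^S-\boldsymbol\beta^P,\qquad\mathbf g=\mathbf X\boldsymbol\gamma=\mathbf r^P-\mathbf r^S,\qquad m=|S\triangle P|.$$
On $P\setminus S$ we have just shown that $|\gamma_j|\ge w/2\ge\theta$. On $S\setminus P$ we have $|\gamma_j|\ge\theta$, because no deletion is available. By (7) and (5),
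$$\|\mathbf g\|^2\ge\frac{n\theta^2m}{4M}\ge256Lm.\tag{8}$$
Now $\mathbf r^P=(\mathbf I-\boldsymbol\Pi_P)\mathbf z_i$, and $\mathbf g$ lies in the span of the columns in $S\cup P\subseteq\mathrm{nd}(i)$. Therefore (b) and (8) yield
$$\langle\mathbf g,\mathbf r^P\rangle=\langle\mathbf g,(\boldsymbol\Pi_{S\cup P}-\boldsymbol\Pi_P)\mathbf z_i\rangle\le4\sqrt{Lm}\,\|\mathbf g\|\le\tfrac14\|\mathbf g\|^2.\tag{9}$$

*Case (i): $P\subseteq A$.* The residual $\mathbf r^S$ is orthogonal to the columns in $S$. No insertion is available, so $|\langle\mathbf x_j,\mathbf r^S\rangle|\le2\theta K$ for $j\in P\setminus S$. For these $j$ we also have $|\gamma_j|\le2\gamma_j^2/w$. Using (9) first, and (7) and (5) last,
$$\tfrac34\|\mathbf g\|^2\le-\langle\mathbf g,\mathbf r^S\rangle\le2\theta K\sum_{j\in P\setminus S}|\gamma_j|\le\frac{4\theta K}w\|\boldsymbol\gamma\|^2\le\frac{36\theta MV}w\|\mathbf g\|^2\le\tfrac12\|\mathbf g\|^2.$$
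So $\mathbf g=\mathbf 0$, and (8) forces $m=0$.

*Case (ii): $P\not\subseteq A$.* Let $j$ be the last vertex of $P\setminus A$ in a topological order. No proper descendant of $j$ lies in $P\setminus A$, and none lies in the ancestral set $A$. Thus (3) applies to $\boldsymbol\gamma$, and (a) gives $\|\mathbf g\|^2\ge n\gamma_j^2/4\ge nw^2/16$. Combining this with (9) and (8),
$$\|\mathbf r^S\|^2=\|\mathbf r^P-\mathbf g\|^2\ge\|\mathbf r^P\|^2+\tfrac12\|\mathbf g\|^2\ge s_i(P)(n-|P|)+64Lm+\frac{nw^2}{64}.$$
By (c), $s_i(P)\le4\le64L$. Also $n-|P|+m\ge n-|S|>0$. The right side is therefore at least $(s_i(P)+w^2/64)(n-|S|)$. ∎

**Proof of Theorem 1.** The range (5) is nonempty because $32\cdot72=2304$. The running time is polynomial by Lemma 1, since $\theta^{-2}\le n$. Rescaling the data does not affect the output, so we may take $\sigma=1$.

If $\theta\ge1/2$, then $w\ge36M$, and the graph is empty by (4). No insertion is ever available, since $|\langle\mathbf x_j,\mathbf x_i\rangle|\le K$, so the output is exact.

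If $\theta<1/2$, then (4) and (5) give $n\ge36L$ and $|\pi(i)|\le\theta^{-2}/2\le n/2$. We work on the event of Lemma 2.

Suppose that the current set $A\ne[p]$ is ancestral, as it is initially. By acyclicity, some vertex outside $A$ has all its parents in $A$. By Lemma 3(i) and (c), every such vertex has score at most $1+15\sqrt{L/n}$. By Lemma 3(ii) and (c), every other vertex outside $A$ has score at least $1-15\sqrt{L/n}+w^2/64$. Since
$$30\sqrt{L/n}\le30w^2/2304<w^2/64,$$
the chosen vertex has all its parents in $A$. Lemma 3 shows that its parent set is exact and its weights have the stated accuracy. The enlarged set is again ancestral, which completes the induction. ∎

**Proof of Corollary 1.** Put $\bar M=\sigma^2\|\boldsymbol\Omega\|_1\ge M\ge1$. The first term in (6) equals $\bar M^4V^2/\alpha^2\ge M^3V^2/w^2$, so the sample size condition of Theorem 1 holds. Also $\theta=\alpha/(72\bar MV)$, and (6) gives
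$$32\sqrt{ML/n}\le\frac{\alpha\sqrt M}{72\bar M^2V}\le\theta\le\frac w{72MV}.$$
So (5) holds, and the error in the weights is at most $\theta/4\le\alpha$.

Finally, the inequality $\alpha\le\bar M^2Vw^2$ says that the first term of (6) is at least the second. In that case (1) with $c=2c_0$ implies (6). If $\alpha\ge1/9$, then $\alpha\le9\alpha^2\le w^2\le\bar M^2Vw^2$. ∎

## Appendix B: Discussion

### B.1 Computational complexity

Forming $\mathbf X^\top\mathbf X$ takes $\mathcal O(np^2)$ arithmetic operations. Algorithm 1 then makes at most $p^2$ calls to Stepwise, each with at most $\theta^{-2}\le n$ moves. Given the Gram matrix, refitting on $q$ variables and finding the next move takes $\mathcal O(q^3+p(q+1))$ operations, where $q\le\min(p,\theta^{-2}/2)$.

### B.2 Why the printed theorem must be amended

Nothing in this subsection is used in the proofs above.

**Proposition 1** (compare [4])**.** *Let $p$ be even, $0<b\le1$, and $0<\delta\le1/2$. Consider the $2^{p/2}$ GBNs with $\sigma=1$ in which each pair $\{2l-1,2l\}$ is joined by one edge of weight $b$, in either direction, and there are no other edges. Any estimator that recovers each of these graphs with probability at least $1-\delta$ requires*
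$$n\ge\frac2{b^4}\log\frac p{16\delta}.$$

*Proof.* For one pair, the two orientations have covariance matrices
$$\boldsymbol\Sigma_0=\begin{pmatrix}1&b\\b&1+b^2\end{pmatrix},\qquad\boldsymbol\Sigma_1=\begin{pmatrix}1+b^2&b\\b&1\end{pmatrix}.$$
Both have determinant $1$, and $\operatorname{tr}(\boldsymbol\Sigma_1^{-1}\boldsymbol\Sigma_0)=2+b^4$. The densities $f_0,f_1$ of $n$ samples therefore satisfy $\mathrm{KL}(f_0\|f_1)=nb^4/2$.

The Bretagnolle–Huber inequality [14, Lemma 2.6] states that $\int\min(f_0,f_1)\ge\frac12e^{-\mathrm{KL}(f_0\|f_1)}$. So for a uniformly random orientation, the best test errs with probability $\varepsilon\ge\frac14e^{-nb^4/2}$.

Orient all pairs independently and uniformly. The posterior factorizes over the pairs, so the best possible success probability is $(1-\varepsilon)^{p/2}$. Hence $e^{-2\delta}\le1-\delta\le e^{-\varepsilon p/2}$, which gives $\varepsilon\le4\delta/p$. The two bounds on $\varepsilon$ prove the claim. ∎

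These networks satisfy every hypothesis of [7] with $\alpha=b/4$. Each nonzero $\widetilde w_{i,j}$ with $i\ne j$ equals $b>3\alpha$. For a vertex with a child, $\kappa<0$, so RSAF(ii) is vacuous, a case that [7] explicitly allows. Moreover,
$$k=1,\qquad\|\boldsymbol\Omega\|_1\le3,\qquad C_{\max}\le4,\qquad C_{\min}=1,\qquad\widetilde w_{\max}=b.$$
These quantities are the same for all orientations, so tuning with them reveals nothing about the graph. For $p=2$ and $\delta=1/16$, condition (1) asks for $\mathcal O(b^{-2})$ samples, while $2b^{-4}\log2$ are necessary. Letting $b\to0$ refutes the printed statement for every algorithm and every absolute constant.

The error arises in the ratio test of [7]. Its analysis needs $\kappa|\widetilde w_{i,j}|>3\alpha$, which follows from RSAF(ii) only when $\kappa>0$. As terminal vertices are removed from a nonempty DAG, the last subgraph that still has an edge contains a vertex with exactly one child. For that vertex, $\kappa>0$ means $\alpha>1/3$. Corollary 1 gives the printed sample bound throughout this range.

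Finally, the algorithm printed in [7] takes as parents the support of an unthresholded regression on the earlier members of the Markov blanket. For the collider $1\to3\leftarrow2$, even exact blankets and a correct ordering then produce an edge between $1$ and $2$ almost surely. Thresholding repairs that step, but one would still have to control the errors of the repeated Schur complement updates, as noted in [8]. In our algorithm every regression uses the original data, so estimation errors are not passed from one round to the next.
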